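\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hA}{\widehat A}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\nF}[1]{\|#1\|_{F}}
\newcommand{\nOp}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{Sparse inference of an Ornstein--Uhlenbeck drift\\ under stationarity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

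\begin{document}
\maketitle

\begin{abstract}
We observe a $d$-dimensional Ornstein--Uhlenbeck process on $[0,T]$ and estimate its drift matrix, which has at most $s$ non-zero entries per row. Known error bounds depend on the mixing rate of the process or on the conditioning of its covariance. We prove that, for a stationary process, best subset selection has squared error at most $Cds\log d/T$ in empirical norm. The constant $C$ is numerical, and the bound holds for every stable drift and all $d$, $s$ and $T$. It is minimax optimal for $2\le s\le d^{1-\gamma}$, for any fixed $\gamma>0$. The proof rests on a determinant inequality which uses that all rows share the same $d$ poles. We also prove that stationarity cannot be removed. If the process starts at the origin, every estimator has worst-case error of order at least $d^2/T$, already for $s=12$. For stable sparse drifts with bounded norm and unit spectral gap, a trajectory of length of order $\log d$ suffices in equilibrium, whereas a length of order $d$ is necessary from the origin.
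\end{abstract}

\section{Introduction}

The multivariate Ornstein--Uhlenbeck process is the basic model for a system whose components act linearly on each other in the presence of Gaussian noise. In models of inter-bank lending~\cite{CFS}, the coordinates are the reserves of the banks and the drift matrix records who lends to whom. Since each bank has few partners, the rows of this matrix are sparse. One therefore hopes to learn it from a single trajectory which is short compared with the dimension.

Ga\"iffas and Matulewicz~\cite{GM} showed that the Lasso does so at a rate of order $ds\log d/T$, up to an iterated logarithm. They stressed that the restricted eigenvalue property, which must be assumed in linear regression, can here be derived from the model. The conditioning of the process nevertheless remains in their result, both in the constant and in the minimal observation length. Sparsity and stability do not control it. For example, the bidiagonal matrix with $1$ on the diagonal and $-2$ below it has all its eigenvalues equal to $1$, yet the condition number of its stationary covariance is exponential in $d$.

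In linear regression, best subset selection attains the fast rate for \emph{every} fixed design~\cite{RWY}, and design conditions are the price of efficient computation~\cite{ZWJ}. The proof uses that the design is independent of the noise. For a diffusion, the design is produced by the noise, and it has been unclear whether the conditioning of the process is a statistical obstacle or only a computational one.

In this paper we answer this question. In equilibrium, the fast rate holds with a numerical constant for every stable drift. For a process started at the origin, the rate fails for every estimator, and the curse of dimensionality returns in spite of sparsity.

\subsection{Related work}

Bento, Ibrahimi and Montanari~\cite{BIM} studied support recovery by the Lasso under incoherence and a strong form of stability. The oracle inequality of~\cite{GM} requires a concentration hypothesis, called (H4) there, which Cio\l ek, Marushkevych and Podolskij~\cite{CMP} established for diagonalizable stable drifts. Their minimal observation length grows with the inverse spectral gap and with the condition numbers of the eigenbasis and of the stationary covariance. Dexheimer and Strauch~\cite{DS} obtained the exact logarithmic factor under entrywise sparsity, with constants that again involve the conditioning of the covariance. Recent extensions treat discrete observations~\cite{DJ} and low-rank drifts with a well-conditioned eigenbasis~\cite{MPP}. Results on sparse vector autoregressions~\cite{BM,FMS} depend on similar measures of stability.

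Mixing can be avoided by self-normalized martingale inequalities~\cite{APS}, as in the work of Simchowitz et al.~\cite{SMTJR}. These bounds contain the log-determinant of a ratio of Gram matrices, which is unbounded over the class considered here. Chen, Qian, Rakhlin and Zhivotovskiy~\cite{CQRZ} showed that general predictable designs admit no non-trivial scale-invariant bound in dimension two or more. They recover one when the conditional laws of the design have bounded densities with respect to a fixed measure. No such condition holds uniformly over stable drifts.

On the negative side, least squares is inconsistent for autoregressions with a repeated explosive root~\cite{PM,SR}. Our lower bound starts from this example, turns it into an obstruction for all estimators, and hides it inside a stable matrix by means of the spectral sensitivity of non-normal matrices~\cite{TE}. The hard instances of Tsiamis and Pappas~\cite{TP} have a different cause, namely noise that excites few coordinates. Our noise is isotropic.

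\subsection{The model, main assumptions and tools}

Let $d\ge2$, let $W$ be a standard Brownian motion in $\R^d$, and let $X$ solve
\begin{equation}\label{eq:OU}
\dd X_t=-A_0X_t\,\dd t+\dd W_t,\qquad 0\le t\le T,
\end{equation}
with $X_0$ independent of $W$. A matrix is \emph{stable} if its eigenvalues have positive real parts. It is \emph{row-$s$-sparse} if each of its rows has at most $s$ non-zero entries. We use the first three assumptions of~\cite{GM}.
\begin{description}
\item[(H1)] $A_0$ is stable.
\item[(H2)] $X_0$ has the invariant law $\mathcal N(0,C_\infty)$, where $C_\infty=\int_0^\infty e^{-tA_0}e^{-tA_0^\top}\dd t$.
\item[(H3)] $A_0$ is row-$s$-sparse.
\end{description}
We write $\Gamma_s$ for the set of all stable row-$s$-sparse matrices. Set
\[
\widehat C_T=\frac1T\int_0^TX_tX_t^\top\dd t,\qquad
\varepsilon_T=\frac1T\int_0^T\dd W_t\,X_t^\top,\qquad
\nL{Y}^2=\frac1T\int_0^T|Y_t|^2\dd t .
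\]
The matrix $\widehat C_T$ is almost surely positive definite, because $u^\top X$ has quadratic variation $|u|^2T$. The normalized negative log-likelihood is
\begin{equation}\label{eq:lik}
\begin{split}
\cL_T(A)&=\frac1T\int_0^T(AX_t)^\top\dd X_t+\frac12\nL{AX}^2\\
&=\langle A,\varepsilon_T\rangle_F+\frac12\nL{(A-A_0)X}^2-\frac12\nL{A_0X}^2 .
\end{split}
\end{equation}

The model has a scaling symmetry. The process $X'_t=T^{-1/2}X_{Tt}$ solves~\eqref{eq:OU} on $[0,1]$ with drift $TA_0$ and Brownian motion $W'_t=T^{-1/2}W_{Tt}$. For $U'=TU$ we have
\begin{equation}\label{eq:scaling}
\int_0^1|U'X'_t|^2\dd t=T\nL{UX}^2,\qquad \int_0^1(U'X'_t)^\top\dd W'_t=T\langle U,\varepsilon_T\rangle_F .
\end{equation}
Scaling preserves (H1)--(H3), as well as the condition $X_0=0$.

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $\|\cdot\|_1$, and $\nF{\cdot}$, $\nOp{\cdot}$ are the Frobenius and operator norms. The $i$-th row of $A$ is $A^{i,\bullet}$. A vector is $k$-sparse if it has at most $k$ non-zero entries. We write $\dP_A$ for the law of the trajectory with drift $A$. The letters $c,C,C_1,\dots$ and $d_0$ denote positive \emph{numerical} constants, and $c,C$ may change from line to line.

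\subsection{Main results and organization of the paper}

Section~\ref{s:upper} contains the main result, Theorem~\ref{th:oracle}, an oracle inequality whose remainder does not depend on $A_0$. It is followed by a minimax lower bound (Theorem~\ref{th:lower}) and by a sparse eigenvalue bound (Theorem~\ref{th:RE}), which gives an error bound in Frobenius norm. In Section~\ref{s:cold}, Theorem~\ref{th:cold} shows that these error bounds are false without (H2). Section~\ref{s:conclusion} discusses what remains open, and Section~\ref{s:proofs} contains the proofs.

\section{Non-asymptotic error bounds for best subset selection}\label{s:upper}

For $1\le s\le d$, the best subset estimator is
\[
\hA\in\argmin\{\cL_T(A):\ A\text{ is row-}s\text{-sparse}\}.
\]
It has no tuning parameter other than $s$. It is computed row by row, with $\binom ds$ least squares fits for each row.

\begin{theo}\label{th:oracle}
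Assume (H1) and (H2). Let $T>0$, $1\le s\le d$ and $\epsilon_0\in(0,1)$. With probability at least $1-\epsilon_0$, every row-$s$-sparse matrix $A$ satisfies
\[
\nL{(\hA-A_0)X}\le\nL{(A-A_0)X}+C\sqrt{\frac{ds\log(d/\epsilon_0)}{T}} .
\]
\end{theo}

The proof is given in Sections~\ref{ss:dim}--\ref{ss:oracle}. The rate is that of~\cite[Theorem~1]{GM}, but there is no concentration hypothesis and no minimal observation length. The constant does not depend on the norm, the spectral gap, the eigenvectors or the stationary covariance of $A_0$. In particular, $T$ may be far shorter than the mixing time. For $s=d$, the theorem says that the log-likelihood ratio statistic is $O(d^2\log d)$, uniformly over all stable drifts and all horizons.

Let us describe the argument. A direct union bound over sparse matrices fails, since the likelihood can be arbitrarily sensitive to the parameter. We show that each relevant row is very sensitive in only $O(s)$ temporal directions. Once these are projected out, a net of size $\exp(Cds\log d)$ suffices. The projection destroys the martingale property, and the resulting bias is bounded by a log-determinant. The central step, Lemma~\ref{l:core}, bounds this log-determinant by $Cds\log d$ for all rows together. It is not a sum of bounds for the individual rows, and we claim no such bounds.

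The error on the parameter itself must depend on the time unit. We measure the latter by
\[
L_k=\min\Big\{\nOp{A_0},\ \sqrt k\max_i\|A_0^{i,\bullet}\|_1\Big\}.
\]
The second term is useful when one coordinate influences many others, which row-sparsity allows.

\begin{corollary}\label{c:norms}
Assume (H1)--(H3), and let $T>0$ and $\epsilon_0\in(0,1)$.
\begin{enumerate}
\item For the empirical norm, $\E\nL{(\hA-A_0)X}^2\le Cds\log d/T$.
\item For the Frobenius norm, with $r=s\log(d/\epsilon_0)/T$ and with probability at least $1-\epsilon_0$,
\[
\nF{\hA-A_0}^2\le C\,d\,r\,(L_s+r).
\]
\end{enumerate}
\end{corollary}

The next statement is the lower bound of~\cite[Theorem~2]{GM}, transferred to the empirical norm and to every horizon. A short proof is included in Section~\ref{ss:lower}.

\begin{theo}\label{th:lower}
Assume (H2). For $d\ge d_0$, $2\le s\le d$ and $T>0$,
\[
\inf_{\widetilde A}\sup_{A\in\Gamma_s}\E_A\nL{(\widetilde A-A)X}^2\ge c\,\frac{ds\log(ed/s)}{T},
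\]
where the infimum is over all estimators.
\end{theo}

Thus, for fixed $\gamma>0$ and $2\le s\le d^{1-\gamma}$, the minimax risk over the whole class $\Gamma_s$ is of order $ds\log d/T$ for every $T$. For larger $s$, the two bounds differ by at most a factor $\log d$.

The second part of Corollary~\ref{c:norms} uses the following by-product of our method, proved in Section~\ref{ss:RE}.

\begin{theo}\label{th:RE}
Assume (H1) and (H2). Let $T>0$, $1\le k\le d$ and $\epsilon_0\in(0,1)$. With probability at least $1-\epsilon_0$, every $k$-sparse $u\in\R^d$ satisfies
\[
\nL{u^\top X}^2\ge\frac{c\,|u|^2}{L_k+k\log(d/\epsilon_0)/T}.
\]
\end{theo}

\section{Lower bounds for a non-stationary start}\label{s:cold}

A stable process approaches equilibrium exponentially fast. For this reason it is suggested in~\cite[Section~2]{GM} that (H2) might be dispensable. For bounds that hold uniformly over sparse stable drifts, it is not. Let $\Gamma^*$ be the set of $A\in\Gamma_{12}$ with $\nOp A\le18$ whose eigenvalues all have real part at least $1$.

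\begin{theo}\label{th:cold}
Replace (H2) by $X_0=0$, and let $d\ge d_0$.
\begin{enumerate}
\item For every $T>0$,
\[
\inf_{\widetilde A}\sup_{A\in\Gamma_{12}}\dP_A\Big[\nL{(\widetilde A-A)X}^2\ge\frac{cd^2}{T}\Big]\ge\frac12 .
\]
\item For every $T\le d/400$,
\[
\inf_{\widetilde A}\sup_{A\in\Gamma^*}\dP_A\Big[\nF{\widetilde A-A}^2\ge \frac d{200}\Big]\ge\frac12 .
\]
\end{enumerate}
\end{theo}

Up to a logarithm, the first bound is the risk of the stationary problem with no sparsity at all. The second has the order of the error of the trivial estimator $\widetilde A=0$. In contrast, under (H2), Corollary~\ref{c:norms} gives $\nF{\hA-A}^2\le Cd\log d/T$ with high probability on the same class $\Gamma^*$, as soon as $T\ge\log d$. The initial condition thus changes the required observation length exponentially.

The proof is in Section~\ref{ss:cold}. A small block with a double explosive eigenvalue cannot be identified, even from an infinite trajectory. We attach a number of order $d$ of such blocks to two amplifying chains, through exponentially small couplings. These couplings make the whole matrix stable, but a process started at the origin does not feel them before a time of order $d$.

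\section{Conclusion}\label{s:conclusion}

For a stationary Ornstein--Uhlenbeck process, the fast rate in empirical norm requires no condition on mixing or conditioning, just as in regression with a fixed design. Stability does not suffice for this: the process must also start in equilibrium.

Two questions remain open. The first is whether $\log d$ can be replaced by $\log(ed/s)$ in Theorem~\ref{th:oracle}, which matters only for nearly dense rows. The second is computational. Best subset selection takes polynomial time only for bounded $s$, and we do not know the best uniform rate attainable in polynomial time. A related question for discrete-time systems is raised in~\cite{TZMP}.

\section{Proofs}\label{s:proofs}

In Sections~\ref{ss:dim}--\ref{ss:cover} we assume (H1) and (H2), and we take $T=1$. The general case follows by~\eqref{eq:scaling}.

\subsection{Effective dimension}\label{ss:dim}

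Extend $W$ to negative times, so that $X_t=\int_{-\infty}^te^{-(t-r)A_0}\dd W_r$. Let $\cH=L^2((-\infty,1];\R^d)$ and $\cK=L^2[0,1]$, with norms denoted by $\|\cdot\|$. For $u\in\R^d$, define the Hilbert--Schmidt operator $B_u:\cH\to\cK$ by
\[
(B_uh)(t)=\int_{-\infty}^tu^\top e^{-(t-r)A_0}h(r)\,\dd r .
\]
The path $y_u=(u^\top X_t)_{0\le t\le1}$ is the image of white noise under $B_u$. It is a centered Gaussian element of $\cK$ with covariance $R_u=B_uB_u^*$. Its effective dimension and its spectral density are
\[
N(u)=\tr\big(R_u(I+R_u)^{-1}\big),\qquad f_u(\omega)=|u^\top(\ii\omega+A_0)^{-1}|^2 .
\]
The function $N$ is even and continuous, and $N(0)=0$. The first part of the next lemma is an instance of Berezin's trace inequality~\cite{Ber}. It is where stationarity enters the argument.

\begin{lemma}\label{l:dim}
For every $u\in\R^d$, the following hold.
\begin{enumerate}
\item $\int_\R\min(1,f_u)\,\dd\omega\le4\pi N(u)$.
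\item For $x,t>0$, $\ \dP\big[\|(I+R_u)^{-1/2}y_u\|^2\le x\big]\le e^{tx/2}(1+t)^{-N(u)/2}$.
\item If $u$ is $k$-sparse and $N(u)\le m$, then $|u|^2\le Cm(L_k+m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of $\cK$ made of eigenvectors of $R_u$, with eigenvalues $\lambda_j$. Put $\mu_j=\lambda_j/(1+\lambda_j)$.

1. With $\hat e_j(\omega)=\int_0^1e_j(t)e^{\ii\omega t}\dd t$, stationarity gives $\lambda_j=\frac1{2\pi}\int f_u|\hat e_j|^2$. Each $|\hat e_j|^2/2\pi$ is a probability density, and $\sum_j|\hat e_j(\omega)|^2=1$ by Parseval's identity. Jensen's inequality yields
\[
N(u)=\sum_j\mu_j\ge\frac1{2\pi}\int\frac{f_u}{1+f_u}\ge\frac1{4\pi}\int\min(1,f_u).
\]

2. The squared norm has the law of $\sum_j\mu_jg_j^2$, with independent standard Gaussian $g_j$. Chernoff's bound gives $e^{tx/2}\prod_j(1+t\mu_j)^{-1/2}$, and $1+t\mu_j\ge(1+t)^{\mu_j}$.

3. We claim that $f_u(\omega)\ge|u|^2/(4\omega^2)$ for $\omega\ge3L_k$. This is clear if $L_k=\nOp{A_0}$. Otherwise, write
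\[
\ii\omega\,u^\top(\ii\omega+A_0)^{-1}=u^\top+\sum_{n\ge1}u^\top\big(-A_0/(\ii\omega)\big)^n .
\]
With $\rho=\max_i\|A_0^{i,\bullet}\|_1=L_k/\sqrt k$, the sum has $\ell^1$ norm at most $\sqrt k\,|u|\rho/(\omega-\rho)\le|u|/2$, which proves the claim. Integrating over $\omega\ge3L_k+|u|$ and using part~1, we get $|u|^2\le16\pi m(3L_k+|u|)$. The result follows.
\end{proof}

\subsection{A determinant inequality}\label{ss:det}

Let $U$ be a $d\times d$ matrix with rows $u_1^\top,\dots,u_d^\top$. Put
\[
F(\omega)=U(\ii\omega+A_0)^{-1},\qquad \Phi(\omega)=\log\det\big(I+F(\omega)F(\omega)^*\big).
\]
Let $K$ be the Volterra operator on $L^2([0,1];\R^d)$ with kernel $Ue^{-(t-r)A_0}\mathbf 1_{r<t}$.

For a real stable $d\times d$ matrix $B$, let $\ell_B(\omega)=\log|\det(\ii\omega+B)|^2$. This is the sum of $\log((\omega+\beta)^2+\alpha^2)$ over the eigenvalues $\alpha+\ii\beta$ of $B$. The integral of one such term over $[-R,R]$ is $4R\log R-4R+2\pi\alpha+o(1)$. By Poisson's formula, its convolution with the Cauchy density $\varphi_a(\omega)=a/(\pi(a^2+\omega^2))$ replaces $\alpha$ by $\alpha+a$. Hence
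\begin{equation}\label{eq:ell}
\int_\R(\ell_{B'}-\ell_B)\,\dd\omega=2\pi\tr(B'-B),\qquad \varphi_a*\ell_B=\ell_{B+aI}\ge\ell_B .
\end{equation}
The integral converges absolutely, since $\ell_B(\omega)=2d\log|\omega|+O(\omega^{-2})$.

The next lemma collects classical facts from linear-quadratic control.

\begin{lemma}\label{l:riccati}
There is a real stable matrix $B$ with $\Phi=\ell_B-\ell_{A_0}$. Moreover,
\[
\log\det(I+KK^*)\le\frac1{2\pi}\int_\R\Phi\,\dd\omega .
\]
\end{lemma}

\begin{proof}
As $A_0$ is stable, the Riccati equation $A_0^\top S+SA_0+S^2=U^\top U$ has a symmetric solution $S\succeq0$ such that $B=A_0+S$ is stable~\cite[Chapter~3]{AM}. Then
\[
(\ii\omega+B)^*(\ii\omega+B)=(\ii\omega+A_0)^*(\ii\omega+A_0)+U^\top U .
\]
Taking determinants gives $\Phi=\ell_B-\ell_{A_0}$, so that $\int\Phi=2\pi\tr S$ by~\eqref{eq:ell}.

Let $X^0$ be the solution of~\eqref{eq:OU} started at $0$. By It\^o's formula, the Girsanov density~\cite{LS} which changes its drift from $A_0$ to $B$ equals
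\[
\exp\Big(\frac12\tr S-\frac12(X^0_1)^\top SX^0_1-\frac12\int_0^1|UX_t^0|^2\dd t\Big).
\]
This density has expectation $1$. Since $UX^0$ is Gaussian with covariance $KK^*$, we obtain
\[
\det(I+KK^*)^{-1/2}=\E\exp\Big(-\frac12\int_0^1|UX^0_t|^2\dd t\Big)\ge e^{-\tr S/2}.\qedhere
\]
\end{proof}

A rational function such as $f(\omega)=(a/\omega)^{2d}$ satisfies $\int\min(1,f)\le4a$ and $\int\log(1+f)\ge4ad$. Bounding each row through its degree and summing would therefore give only $\int\Phi\le Cad^2$. The following lemma shows that, up to a logarithm, $d$ rows with common poles cost no more than one.

\begin{lemma}\label{l:core}
Let $a>0$. If $\int\min(1,f_{u_i})\,\dd\omega\le a$ for every $i$, then
\[
\int_\R\Phi\,\dd\omega\le15\,a\,d\,\lceil\log(2d)\rceil .
\]
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,d\}$, define $\Phi_J$ like $\Phi$, with the rows outside $J$ replaced by zero. Then $0\le\Phi_J\le\Phi$ and $\Phi_\emptyset=0$. By Lemma~\ref{l:riccati}, $\Phi_J=\ell_{B_J}-\ell_{A_0}$ for a stable $B_J$. Therefore~\eqref{eq:ell} gives
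\begin{equation}\label{eq:submean}
\Phi_J\le\varphi_a*\Phi_J+\kappa,\qquad\text{where }\kappa=\ell_{A_0+aI}-\ell_{A_0}\ge0,\quad\int\kappa=2\pi ad .
\end{equation}
The point is that $\kappa$ does not depend on $J$.

Let $E_i=\{\omega:f_{u_i}(\omega)>1\}$, a set of measure at most $a$, and let $H(\omega)=\{i:\omega\in E_i\}$. Let $\psi=\sum_i\min(1,f_{u_i})$, so that $\int\psi\le ad$. Fischer's inequality for determinants of positive definite matrices gives
\begin{equation}\label{eq:drop}
\Phi_J(\omega)\le\Phi_{J\cap H(\omega)}(\omega)+\sum_{i\in J\setminus H(\omega)}\log(1+f_{u_i}(\omega))\le\Phi_{J\cap H(\omega)}(\omega)+\psi(\omega).
\end{equation}

We alternate these two inequalities along a random walk $\omega_0,\omega_1,\dots$, started at a fixed $\omega_0$, whose steps have density $\varphi_a$. Put $J_0=\{1,\dots,d\}$ and $J_{j+1}=J_j\cap H(\omega_j)$. Thus row $i$ is dropped the first time the walk is outside $E_i$. By~\eqref{eq:drop} and~\eqref{eq:submean},
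\[
\E\,\Phi_{J_j}(\omega_j)\le\E\,\Phi_{J_{j+1}}(\omega_{j+1})+\E(\kappa+\psi)(\omega_j).
\]
After $n$ steps we get
\[
\Phi(\omega_0)\le\sum_{j<n}\E(\kappa+\psi)(\omega_j)+\sum_{i=1}^d\E\big[\Phi(\omega_n)\mathbf 1\{\omega_0,\dots,\omega_{n-1}\in E_i\}\big].
\]
Now integrate over $\omega_0\in\R$. The walk preserves Lebesgue measure, so the first sum contributes at most $n(2\pi+1)ad$. The $i$-th term of the second sum becomes
\[
\int_{\R^{n+1}}\Phi(\omega_n)\prod_{j<n}\mathbf 1_{E_i}(\omega_j)\,\varphi_a(\omega_{j+1}-\omega_j)\,\dd\omega_0\cdots\dd\omega_n\le\pi^{-n}\int\Phi .
\]
Here we integrated $\omega_0,\dots,\omega_{n-1}$ in this order, using $\varphi_a\le1/(\pi a)$. For $n=\lceil\log(2d)\rceil$ we have $d\pi^{-n}\le1/2$. Since $\int\Phi$ is finite, we conclude that $\int\Phi\le2n(2\pi+1)ad$.
\end{proof}

Lemmas~\ref{l:dim}, \ref{l:riccati} and~\ref{l:core} together show that
\begin{equation}\label{eq:logdet}
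\max_iN(u_i)\le m\quad\Longrightarrow\quad\log\det(I+KK^*)\le Cmd\log d .
\end{equation}

\subsection{An exponential inequality for projected integrals}\label{ss:exp}

Let $P$ be a deterministic orthogonal projection of $\cK$ of finite rank, and let $(e_j)$ be an orthonormal basis of its range. We write $P\dot W^i=\sum_je_j\int_0^1e_j\,\dd W^i$, which is a standard Gaussian vector of this range. Define
\[
\xi_i(u)=\int_0^1u^\top X_t\,\dd W^i_t,\qquad \xi_i^P(u)=\xi_i(u)-\langle y_u,P\dot W^i\rangle .
\]
Both are linear in $u$. The second is the integral of the non-adapted process $(I-P)y_u$, and it is in general not centered.

\begin{lemma}\label{l:exp}
Let $u_1,\dots,u_d\in\R^d$ satisfy $N(u_i)\le m$. Let $P_1,\dots,P_d$ be orthogonal projections whose ranks sum to $n<\infty$. For $\theta\ge1$, put
\[
\Psi=\sum_{i=1}^d\Big(\theta\,\xi_i^{P_i}(u_i)-\theta^2\|(I-P_i)y_{u_i}\|^2+\frac14\|P_i\dot W^i\|^2\Big).
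\]
Then $\log\E e^\Psi\le n\log(3\theta)+Cmd\log d$.
\end{lemma}

\begin{proof}
We first prove a finite-dimensional statement. Let $w$ be a standard Gaussian vector, $K$ a nilpotent matrix and $z$ a fixed vector. Let $P$ be an orthogonal projection of rank $n$, and put $Q=I-P$ and $y=\theta Kw+z$. We claim that
\begin{equation}\label{eq:finite}
\E\exp\Big(\langle Qy,w\rangle-|Qy|^2+\frac14|Pw|^2\Big)\le(3\theta)^n\det(I+KK^\top)^{1/2}.
\end{equation}
The exponent equals $(|w|^2-q_z(w))/2$, where
\[
q_z(w)=|Q(w-y)|^2+|Qy|^2+\frac12|Pw|^2\ge0 .
\]
Write $q_0(w)=w^\top Mw$. Then $M\succeq I/2$. As $q_z$ is non-negative and has quadratic part $q_0$, the expectation in~\eqref{eq:finite} is at most $(\det M)^{-1/2}$. With $V=P(I-\theta K)$ we have $(I-\theta K)^\top(I-\theta K)\preceq M+V^\top V$. Since $\det(I-\theta K)=1$, it follows that
\[
1\le\det(M+V^\top V)\le\det M\cdot\det(I+2VV^\top).
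\]
The matrix $I+2VV^\top$ is the identity on the kernel of $P$. On the range of $P$ it is at most $5\theta^2(I+PKK^\top P)$. Its determinant is thus at most $(5\theta^2)^n\det(I+KK^\top)$, which proves~\eqref{eq:finite}.

Now let $K$ be the operator of Section~\ref{ss:det}, and let $P=P_1\oplus\dots\oplus P_d$. Condition on $X_0$. The process $y=\theta UX$ is the image of white noise on $[0,1]$ under $\theta K$, plus the fixed function $z_t=\theta Ue^{-tA_0}X_0$. Moreover,
\[
\Psi=\int_0^1y_t^\top\dd W_t-\langle y,P\dot W\rangle-\|(I-P)y\|^2+\frac14\|P\dot W\|^2 .
\]
On the dyadic grid of mesh $2^{-j}$, approximate $z$ by a step function $z_j$. Approximate the kernel of $K$ by a step kernel supported on the squares strictly below the diagonal. The resulting operators $K_j$ are nilpotent and converge to $K$ in Hilbert--Schmidt norm. The corresponding processes $y_j$ are simple and adapted, and they converge to $y$ in $L^2(\dP\otimes\dd t)$. Hence the corresponding variables $\Psi_j$ converge to $\Psi$ in probability.

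Apply~\eqref{eq:finite} to $\Psi_j$, in the space spanned by the step functions and the range of $P$. Fatou's lemma and the continuity of the determinant in trace norm give $\E[e^\Psi\mid X_0]\le(3\theta)^n\det(I+KK^*)^{1/2}$. We conclude by~\eqref{eq:logdet}.
\end{proof}

\subsection{A covering lemma}\label{ss:cover}

We have no uniform bound on the operators $B_u$, so we cover their graphs instead. We use Warren's theorem~\cite{War} in the form given in~\cite{GJ}: if $M\ge k$, then $M$ real polynomials of degree at most $\nu\ge1$ in $k$ variables realize at most $(8e\nu M/k)^k$ sign patterns in $\{-,0,+\}^M$.

\begin{lemma}\label{l:cover}
Let $m\ge1$ and $\mathcal U=\{u\in\R^d:N(u)\le m\}$. There are a random variable $Z\ge1$ with $\E Z\le(dm)^C$, and deterministic orthogonal projections $(P_v)_{v\in\mathcal U}$ of rank at most $2m$, with the following property. For $1\le k\le d$ and $\delta\in(0,1]$, the $k$-sparse vectors of $\mathcal U$ can be partitioned into at most $((dm)^C/\delta)^k$ deterministic cells such that, almost surely, for all $u,v$ in a common cell, each of
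\begin{equation}\label{eq:errors}
\|(I+R_v)^{-1/2}y_{u-v}\|,\qquad\|(I-P_v)y_{u-v}\|,\qquad\max_i|\xi_i^{P_v}(u-v)|
\end{equation}
is at most $\delta Z(Z+\|y_u\|)$.
\end{lemma}

\begin{proof}
\emph{Reduction to finite dimension.} The set $\mathcal U$ is a neighborhood of $0$, and it is compact by part~3 of Lemma~\ref{l:dim}. Choose $u^{(1)},\dots,u^{(d)}\in\mathcal U$ with maximal absolute determinant (a barycentric spanner~\cite{AK}). By Cramer's rule, each $u\in\mathcal U$ equals $\sum_lc_l(u)u^{(l)}$, where the $c_l$ are linear forms with $|c_l(u)|\le1$.

For $u\in\mathcal U$, the operator $R_u$ has at most $2m$ eigenvalues above $1$, and its other eigenvalues sum to at most $2m$. Let $\cK_0$ be the span of all eigenvectors of $R_{u^{(1)}},\dots,R_{u^{(d)}}$ with eigenvalue above $1$. It has dimension $n\le2md$. The orthogonal projection $\Pi$ onto $\cK_0$ satisfies
\begin{equation}\label{eq:tail}
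\|(I-\Pi)B_{u^{(l)}}\|_{\mathrm{HS}}^2\le2m,\qquad\nOp{(I-\Pi)B_v}\le d\sqrt{2m}\quad\text{for }v\in\mathcal U .
\end{equation}
Let $\cH_0=\sum_lB_{u^{(l)}}^*\cK_0$, which has dimension at most $nd$. Let $g$ be the projection of white noise onto $\cH_0$, and let $M_u:\cH_0\to\cK_0$ be the restriction of $\Pi B_u$. Since $\Pi B_u$ vanishes on $\cH_0^\perp$, we have $\Pi y_u=M_ug$ and $M_uM_u^*=\Pi R_u\Pi$.

Let $P_v$ be the spectral projection of $\Pi R_v\Pi$ for the interval $(1,\infty)$. Its range lies in $\cK_0$, its rank is at most $2m$ by the min-max principle, and $\nOp{(\Pi-P_v)M_v}\le1$.

\emph{The variable $Z$.} Set
\[
Z=2+d\sqrt{2m}+\|g\|+\sum_l\|(I-\Pi)y_{u^{(l)}}\|+2\sum_i\|\Pi\dot W^i\|+\sum_{i,l}|\xi_i^\Pi(u^{(l)})| .
\]
To prove $\E Z\le(dm)^C$, only the last sum needs an argument. Apply Lemma~\ref{l:exp} with $\theta=1$, $u_i=\pm u^{(l)}$, $P_i=\Pi$, and all other vectors and projections equal to zero. Call the resulting variables $\Psi_\pm$. Then
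\[
|\xi_i^\Pi(u^{(l)})|\le\max(\Psi_+,\Psi_-)+\|(I-\Pi)y_{u^{(l)}}\|^2 .
\]
By Jensen's inequality and~\eqref{eq:tail}, the right side has mean at most $\log(\E e^{\Psi_+}+\E e^{\Psi_-})+2m\le(dm)^C$.

\emph{The cells.} Fix orthonormal bases of $\cH_0$ and $\cK_0$, and let $n'\le n(d+1)$ be the dimension of $\cH_0\oplus\cK_0$. With $V_u=(-M_u\ \ I)$, the matrix $G_u=V_u^\top(V_uV_u^\top)^{-1}V_u$ is the orthogonal projection whose kernel is the graph of $M_u$. Its entries lie in $[-1,1]$. They are ratios of polynomials in $u$ of degree at most $2n$, with the positive denominator $\det(V_uV_u^\top)$.

Let $q=\lceil(n'+1)/\delta\rceil$. Classify the $k$-sparse vectors $u\in\mathcal U$ by comparing each entry of $G_u$, and each $c_l(u)$, with all the numbers $j/q$ for integers $|j|\le q$. Apply Warren's theorem on each of the at most $d^k$ coordinate subspaces of dimension $k$. It shows that there are at most $((dm)^C/\delta)^k$ classes. These are our cells. Two vectors $u,v$ of a common cell satisfy $\nOp{G_u-G_v}\le\delta$ and $|c_l(u-v)|\le\delta$ for all $l$.

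\emph{The estimates.} For such $u,v$, put $\Delta=\delta(Z+\|y_u\|)\ge\delta$. The point $x=(g,M_ug)$ satisfies $G_ux=0$, so $\|G_vx\|\le\delta\|x\|\le\Delta$. Write $G_vx=(-h,e)$. As $x-G_vx$ lies on the graph of $M_v$, we get
\[
\Pi y_{u-v}=M_vh+e,\qquad\|h\|\le\Delta,\quad\|e\|\le\Delta .
\]
In particular $\|(\Pi-P_v)y_{u-v}\|\le2\Delta$. Also $\|(I-\Pi)y_{u-v}\|\le\delta\sum_l\|(I-\Pi)y_{u^{(l)}}\|$. Together these bound the second quantity in~\eqref{eq:errors} by $Z\Delta$. For the first, write
\[
y_{u-v}=B_vh-(I-\Pi)B_vh+e+(I-\Pi)y_{u-v},
\]
and use~\eqref{eq:tail} and $\nOp{(I+R_v)^{-1/2}B_v}\le1$. For the third, write
\[
\xi_i^{P_v}(u-v)=\xi_i^\Pi(u-v)+\langle(\Pi-P_v)y_{u-v},\Pi\dot W^i\rangle .
\]
Its absolute value is at most $\delta\sum_l|\xi_i^\Pi(u^{(l)})|+2\Delta\|\Pi\dot W^i\|\le Z\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:oracle} (oracle inequality)}\label{ss:oracle}

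The oracle inequality follows from a uniform deviation bound.

\begin{theo}\label{th:deviation}
Assume (H1) and (H2). Let $T>0$, $1\le k\le d$ and $\epsilon_0\in(0,1)$. With probability at least $1-\epsilon_0$, every row-$k$-sparse matrix $U$ satisfies
\[
\langle U,\varepsilon_T\rangle_F\le C\sqrt{\frac{dk\log(d/\epsilon_0)}T}\ \nL{UX}.
\]
\end{theo}

\begin{proof}
By~\eqref{eq:scaling} we may take $T=1$. Put $D=d/\epsilon_0$ and apply Lemma~\ref{l:cover} with $m=2k$. By Markov's inequality, the event $\Omega_1=\{Z\le D^{C_1}\}$ has probability at least $1-\epsilon_0/3$ for a suitable $C_1$. For each $\eta\in(0,1]$, the lemma provides a partition with at most $(D^{C_2}/\eta)^k$ cells such that, on $\Omega_1$, the quantities~\eqref{eq:errors} are at most $\eta$ whenever $\|y_u\|\le1$. We call it the partition of accuracy $\eta$.

\emph{Step 1: small paths have small effective dimension.} In each cell of the partition of accuracy $\eta$ that meets $\{N=m\}$, choose a point $v$ with $N(v)=m$. Suppose that $\Omega_1$ holds and that some $k$-sparse $u$ has $N(u)=m$ and $\|y_u\|\le\eta$. Then the point $v$ chosen in its cell satisfies $\|(I+R_v)^{-1/2}y_v\|\le2\eta$. By part~2 of Lemma~\ref{l:dim} with $x=1/t=4\eta^2$, the probability that this occurs for some chosen $v$ is at most
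\[
(D^{C_2}/\eta)^k\cdot2(2\eta)^{2k}=2(4D^{C_2}\eta)^k .
\]
We fix $\eta=D^{-C_3}$, with $C_3$ so large that this is at most $\epsilon_0/3$. If $N(u)>m$, then $N(tu)=m$ for some $t\in(0,1)$. Hence, on an event $\Omega_2\subset\Omega_1$ of probability at least $1-2\epsilon_0/3$,
\begin{equation}\label{eq:small}
u\text{ is }k\text{-sparse and }\|y_u\|\le\eta\quad\Longrightarrow\quad N(u)\le m .
\end{equation}

\emph{Step 2: union bound over all rows at once.} Let $\theta=\sqrt{dk\log D}/\eta$, so that $1\le\theta\le D^C$. Choose one representative in each cell of the partition of accuracy $1/\theta$. For a representative $v$, put
\[
\Psi_i(v)=\theta\,\xi_i^{P_v}(v)-\theta^2\|(I-P_v)y_v\|^2+\frac14\|P_v\dot W^i\|^2 .
\]
There are at most $D^{Cdk}$ tuples $(v_1,\dots,v_d)$ of representatives. For each of them, Lemma~\ref{l:exp} gives $\E\exp\sum_i\Psi_i(v_i)\le D^{Cdk}$. Hence, on an event $\Omega_3$ of probability at least $1-\epsilon_0/3$, all these tuples satisfy $\sum_i\Psi_i(v_i)\le Cdk\log D$.

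\emph{Step 3: conclusion.} We work on $\Omega_2\cap\Omega_3$. By homogeneity, we may assume that the rows $u_i^\top$ of $U$ satisfy $\sum_i\|y_{u_i}\|^2=\eta^2$. By~\eqref{eq:small}, each $u_i$ belongs to a cell. Let $v_i$ be its representative and let $P=P_{v_i}$. The accuracy $1/\theta$ gives
\begin{align*}
\theta\,\xi_i(u_i)&=\theta\,\xi_i^P(u_i)+\theta\langle Py_{u_i},P\dot W^i\rangle
\le\theta\,\xi_i^P(v_i)+1+\theta^2\|Py_{u_i}\|^2+\frac14\|P\dot W^i\|^2,\\
\theta^2\|(I-P)y_{v_i}\|^2&\le2\theta^2\|(I-P)y_{u_i}\|^2+2 .
\end{align*}
Therefore $\theta\,\xi_i(u_i)\le\Psi_i(v_i)+2\theta^2\|y_{u_i}\|^2+3$. Summing over $i$,
\[
\theta\,\langle U,\varepsilon_1\rangle_F\le Cdk\log D+2\theta^2\eta^2+3d\le Cdk\log D .
\]
Dividing by $\theta$ gives $\langle U,\varepsilon_1\rangle_F\le C\sqrt{dk\log D}\,\eta$, and $\eta=\nL{UX}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Apply Theorem~\ref{th:deviation} with $k=\min(2s,d)$, and let $\tau$ be the factor in front of $\nL{UX}$ there. Put $x=\nL{(\hA-A_0)X}$ and $x_0=\nL{(A-A_0)X}$. Since $\cL_T(\hA)\le\cL_T(A)$ and $A-\hA$ is row-$k$-sparse, \eqref{eq:lik} gives
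\[
x^2-x_0^2\le2\langle A-\hA,\varepsilon_T\rangle_F\le2\tau(x+x_0).
\]
Hence $x\le x_0+2\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} (lower bound in equilibrium)}\label{ss:lower}

By~\eqref{eq:scaling}, the product of $T$ and the minimax risk does not depend on $T$. We may thus let $T\to\infty$ with $d$ and $s$ fixed.

Let $n=\lfloor d/2\rfloor$, $g=\lfloor s/2\rfloor$ and $q=2\lfloor n/g\rfloor$. Then $q\ge2$ and $\log q\ge c\log(ed/s)$. Fix $g$ disjoint groups of $q/2$ columns among the first $n$. Consider the matrices $\Theta$ in which each of the last $n$ rows has one entry $\pm1$ in each group, all other entries being zero. They correspond to words of length $l=ng$ over $q$ letters. A Hamming ball of radius $l/8$ contains at most $2^{0.55l}q^{l/8}\le q^{3l/4}$ words. Hence there is a family of at least $q^{l/4}$ such matrices with pairwise distances $\nF{\Theta-\Theta'}^2\ge l/4$.

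Put $\alpha=(\log q)/32$ and $A_\Theta=I/2+\sqrt{\alpha/T}\,\Theta$. These matrices are triangular and belong to $\Gamma_s$. As $T\to\infty$, their stationary covariances tend to $I$, and the entries of $\widehat C_T$ have variance $O(1/T)$. So $\dP_{A_\Theta}[\widehat C_T\succeq I/2]\to1$. By Girsanov's theorem, $\mathrm{KL}(\dP_{A_\Theta},\dP_{I/2})\to\alpha l/2=(l\log q)/64$.

For $d\ge d_0$ and large $T$, Fano's inequality~\cite{Tsy} shows that every estimator satisfies $\nF{\widetilde A-A_\Theta}^2\ge\alpha l/(16T)$ with probability at least $3/4$, for some $\Theta$. On the event $\widehat C_T\succeq I/2$ we have $\nL{(\widetilde A-A_\Theta)X}^2\ge\nF{\widetilde A-A_\Theta}^2/2$. Since $\alpha l\ge cds\log(ed/s)$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{th:RE} (sparse eigenvalues) and of Corollary~\ref{c:norms}}\label{ss:RE}

Take first $T=1$. Let $D=d/\epsilon_0$ and apply Lemma~\ref{l:cover} with $m=C_4k\log D$. With probability at least $1-\epsilon_0/2$ we have $Z\le(Dm)^C$. There is thus a partition with at most $(Dm)^{Ck}$ cells such that, on this event, the quantities~\eqref{eq:errors} are at most $\sqrt m/4$ whenever $\|y_u\|\le\sqrt m/4$. The constant $C$ does not depend on $C_4$.

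Choose a point $v$ with $N(v)=m$ in each cell that contains one. On the event above, if a $k$-sparse $u$ has $N(u)=m$ and $\|y_u\|\le\sqrt m/4$, then some chosen $v$ satisfies $\|(I+R_v)^{-1/2}y_v\|^2\le m/4$. By part~2 of Lemma~\ref{l:dim} with $t=1$, this has probability at most $(Dm)^{Ck}e^{-m/5}$. The latter is at most $\epsilon_0/2$ for $C_4$ large enough.

With probability at least $1-\epsilon_0$, every $k$-sparse $u$ with $N(u)=m$ therefore satisfies
\[
\|y_u\|^2\ge\frac m{16}\ge\frac{c\,|u|^2}{L_k+m},
\]
where we used part~3 of Lemma~\ref{l:dim}. By the same part and by continuity, every non-zero vector has a multiple with $N=m$. The inequality between the outer terms thus holds for all $k$-sparse $u$. For general $T$, apply it to the rescaled process, for which $\|y_u\|^2=\nL{u^\top X}^2/T$ and $L_k$ becomes $TL_k$. This proves Theorem~\ref{th:RE}.

For Corollary~\ref{c:norms}, take $A=A_0$ in Theorem~\ref{th:oracle}. Integrating over $\epsilon_0$ gives the first part. For the second, use Theorems~\ref{th:oracle} and~\ref{th:RE} at level $\epsilon_0/2$. Apply the latter with $k=\min(2s,d)$ to each row of $\hA-A_0$, and note that $L_k\le\sqrt2L_s$.\qed

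\subsection{Proof of Theorem~\ref{th:cold} (lower bounds from the origin)}\label{ss:cold}

Let $p=\lfloor d/14\rfloor$. We construct a process in $\Cx^{7p}=\R^{14p}$, driven by a Brownian motion with independent standard real and imaginary parts. The remaining $d-14p$ real coordinates are independent scalar processes with drift coefficient $1$. Asymptotic notation refers to $d\to\infty$ and is uniform over estimators.

We first show that many explosive modes can be stabilized by exponentially small sparse couplings. Put $b_j=4e^{2\pi\ii j/p}$ for $1\le j\le p$.

\begin{lemma}\label{l:nilpotent}
There are complex numbers $\epsilon$, $\gamma_j$, $g_l$, of modulus at most $16\cdot2^{-p}$, such that the linear map $M:(y,z)\mapsto(y',z')$ of $\Cx^p\times\Cx^{2p}$ defined by
\[
y'_j=b_jy_j-\gamma_jz_{2p},\qquad z'_l=16z_{l-1}+\epsilon y_l-g_lz_{2p}
\]
is nilpotent. Here $z_0=0$, and $y_l=0$ for $l>p$.
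\end{lemma}

\begin{proof}
Take $\epsilon=2^{-p}$ and, for $1\le j\le p$ and $0\le n<2p$,
\[
\gamma_j=\frac{b_j^{\,2p-j+2}}{p\,\epsilon\,16^{2p-j}},\qquad g_{2p-n}=\frac1{p\,16^n}\sum_{j\le\min(p,\,2p-n)}b_j^{\,n+1}.
\]
Then $|\gamma_j|\le16\cdot2^{-p}$. For $n\le p-2$ the sum over the roots of unity vanishes. For $n\ge p-1$ we have $|g_{2p-n}|\le4^{1-n}\le16\cdot4^{-p}$.

Without the terms in $\gamma$ and $g$, the map is triangular, with characteristic polynomial $x^{2p}(x^p-4^p)$. These terms form a perturbation of rank one. By the matrix determinant lemma,
\begin{align*}
\frac{\det(x-M)}{x^{2p}(x^p-4^p)}
&=1+\sum_{n<2p}\frac{g_{2p-n}16^n}{x^{n+1}}+\sum_{j}\frac{\gamma_j\,\epsilon\,16^{2p-j}}{x^{2p-j+1}(x-b_j)}\\
&=1+\sum_j\frac{b_j}p\Big(\sum_{n=0}^{2p-j}\frac{b_j^n}{x^{n+1}}+\frac{b_j^{2p-j+1}}{x^{2p-j+1}(x-b_j)}\Big)\\
&=1+\sum_j\frac{b_j}{p(x-b_j)}=\frac{x^p}{x^p-4^p}.
\end{align*}
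Hence $\det(x-M)=x^{3p}$.
\end{proof}

\paragraph{The matrices.}
The state consists of blocks $Y^1,\dots,Y^p\in\Cx^3$ and two chains $V^1,V^2\in\Cx^{2p}$. Write $b_j-1=\lambda_j+\ii\omega_j$. Given unit vectors $\mathbf n=(n_1,\dots,n_p)$ of $\Cx^3$, complete each of them measurably to an orthonormal basis $(v_{j,1},v_{j,2},n_j)$. Define $A_{\mathbf n}$ as follows.
\begin{itemize}
\item For $\nu=1,2$, it acts as $I-M$ on the coordinates $\big((v_{j,\nu}^*Y^j)_{j\le p},V^\nu\big)$.
\item It multiplies the coordinate $n_j^*Y^j$ by $\max(\lambda_j,1)-\ii\omega_j$.
\end{itemize}
By Lemma~\ref{l:nilpotent}, all eigenvalues of $A_{\mathbf n}$ have real part at least $1$. In the original coordinates, a row belonging to $Y^j$ involves only $Y^j$, $V^1_{2p}$ and $V^2_{2p}$. The row of $V^\nu_l$ involves only $V^\nu_{l-1}$, $V^\nu_l$, $V^\nu_{2p}$ and, if $l\le p$, the block $Y^l$. Each complex row thus has at most $6$ non-zero entries, and each real row at most $12$.

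Let $A^\circ_{\mathbf n}$ be obtained by setting $\epsilon$, $\gamma$ and $g$ to zero. Then $\nOp{A_{\mathbf n}^\circ}\le17$ and $\nF{A_{\mathbf n}-A^\circ_{\mathbf n}}^2\le Cp\,4^{-p}$. In particular $A_{\mathbf n}\in\Gamma^*$ for $d\ge d_0$. Under the drift $A_{\mathbf n}^\circ$, the covariance of $X_t$ is at most $\int_0^te^{34r}\dd r\cdot I$, because $X_0=0$. For $T\le d/400$ we get
\begin{equation}\label{eq:KL}
2\,\mathrm{KL}(\dP_{A^\circ_{\mathbf n}},\dP_{A_{\mathbf n}})=\E_{A^\circ_{\mathbf n}}\int_0^T|(A_{\mathbf n}-A^\circ_{\mathbf n})X_t|^2\dd t\le Cp\,4^{-p}e^{34T}=o(1),
\end{equation}
since $34/400<(\log4)/14$.

\paragraph{The decoupled model.}
Call $j$ \emph{active} if $\lambda_j\ge1$, that is, if $\cos(2\pi j/p)\ge1/2$. For large $d$ there are at least $p/4$ active indices. Draw $n_j$ independently and uniformly for active $j$, and fix the other vectors. Under $A^\circ_{\mathbf n}$, all blocks and chains are independent, and only the laws of the active blocks depend on the random vectors. Dropping the index $j$, an active block solves
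\[
\dd Y_t=\big(\lambda(I-2nn^*)+\ii\omega\big)Y_t\,\dd t+\dd W_t,\qquad Y_0=0 .
\]

The real scalar processes $\dd Y=\pm\lambda Y\dd t+\dd W$ started at $0$ have covariances $\lambda^{-1}e^{\pm\lambda t}\sinh(\lambda r)$ for $r\le t$. These differ by $2\lambda^{-1}\sinh(\lambda t)\sinh(\lambda r)$. By rotation invariance of Brownian motion, we may therefore realize the block as
\[
Y_t=e^{\ii\omega t}\big(O_t+\sinh(\lambda t)\,\zeta\big),\qquad\zeta=\sqrt{2/\lambda}\,(I-nn^*)\chi .
\]
Here $O$ solves $\dd O=-\lambda O\,\dd t+\dd W$ in $\Cx^3$ with $O_0=0$, the vector $\chi$ is standard Gaussian in $\Cx^3=\R^6$, and $O,\chi,n$ are independent. The whole path depends on $n$ only through the single vector $\zeta\perp n$.

Let $\cG$ be generated by the pairs $(O,\zeta)$ of the active blocks and by the paths of all other coordinates. The trajectory, and hence any estimator $\widetilde A$, is $\cG$-measurable. The law of $(n,\zeta)$ is invariant under the unitary group. Consequently, given $\cG$, the vectors $n$ of the active blocks are independent, and each is uniform on the unit sphere of its complex plane $\zeta^\perp$.

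Let $n'$ be a unit vector of $\zeta^\perp$ orthogonal to $n$. Given $\cG$, the matrices $nn^*$ and $n'n'^*$ have the same law, and $\nF{nn^*-n'n'^*}^2=2$. The two corresponding blocks of $A^\circ_{\mathbf n}$ are at Frobenius distance at least $2$. So the squared Frobenius error of $\widetilde A$ on the rows of this block is at least $1$ with conditional probability at least $1/2$. By conditional independence,
\begin{equation}\label{eq:frob}
\nF{\widetilde A-A^\circ_{\mathbf n}}^2\ge p/10\quad\text{with probability }1-o(1).
\end{equation}

For the empirical norm, take $T=d/400$. Since $n^*\zeta=0$, the drift of the block along its path is $(\lambda+\ii\omega)Y_t-2\lambda e^{\ii\omega t}nn^*O_t$. By ergodicity and scaling, the $\cG$-measurable event
\[
\frac1T\int_0^TO_tO_t^*\,\dd t\succeq\frac I{2\lambda}
\]
has probability $1-o(1)$, uniformly in $\lambda\ge1$. With probability $1-o(1)$ it therefore holds for at least $0.9p/4$ active blocks. For such a block, the drifts corresponding to $n$ and $n'$ are at squared empirical distance
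\[
4\lambda^2\nL{(nn^*-n'n'^*)O}^2\ge4\lambda\ge4 .
\]
The argument used for~\eqref{eq:frob} now gives
\begin{equation}\label{eq:emp}
\nL{(\widetilde A-A^\circ_{\mathbf n})X}^2\ge p/10\quad\text{with probability }1-o(1).
\end{equation}

\paragraph{Return to the stable model.}
We have $\nF{A_{\mathbf n}-A_{\mathbf n}^\circ}\le1$. For $T=d/400$, \eqref{eq:KL} also gives $\nL{(A_{\mathbf n}-A^\circ_{\mathbf n})X}\le1$ with probability $1-o(1)$. Moreover $(\sqrt{p/10}-1)^2\ge d/200$ for large $d$. Hence \eqref{eq:frob} and~\eqref{eq:emp} remain true with $A_{\mathbf n}$ in place of $A^\circ_{\mathbf n}$ in the loss, and with $d/200$ in place of $p/10$.

By~\eqref{eq:KL} and Pinsker's inequality, generating the trajectory with drift $A_{\mathbf n}$ changes these probabilities by $o(1)$. As they are averages over $\mathbf n$, each is at least $1/2$ for some $\mathbf n$ when $d\ge d_0$. This proves the second assertion. It also proves the first for $T=d/400$, with $c=1/80000$. The first assertion for all $T$ follows from~\eqref{eq:scaling}.\qed

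\end{document}
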